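# Sharp Stability of Stochastic Dominance Ambiguity Sets in the Plane and Its Failure in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic dominance ambiguity set consists of the distribution functions that lie between two ordered reference distribution functions. We determine how such a set responds to errors in its references when no constraint qualification is imposed. For two uncertain parameters, a uniform error $\varepsilon$ moves the set by $O(\varepsilon\log(1/\varepsilon))$, with an absolute constant. This order is attained by copulas, in both the uniform distance and the hypo-distance. For three or more parameters, the set is discontinuous in its references, even under uniform convergence of copulas. The planar estimate rests on a logarithmic error bound for supermodular matrices constrained by two others. It yields estimates of minsup-values for Lipschitz costs, and lopsided convergence when the costs converge continuously and the limiting references are continuous.

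**Key words.** stochastic ambiguity, stochastic dominance, hypo-distance, error bound, supermodularity, copula, lopsided convergence

**AMS subject classifications.** 90C15, 90C31, 90C47, 60E15

## 1. Introduction

A simple way to describe an incompletely known distribution is to bound its distribution function from below and above. Royset and Wets [1] use such bounds to define ambiguity sets in minsup problems. The bounding distribution functions, or *references*, are usually estimated or approximated. It is then necessary to know whether nearby references produce nearby ambiguity sets.

On the real line they do, because the pointwise median of three distribution functions is a distribution function. Example 10 and Proposition 5.8 of [1] use the median in every dimension $m$ to obtain continuity and a Lipschitz-type estimate. For $m\ge2$, however, the median can assign negative mass to a rectangle; pointwise maxima and minima of copulas are known to have this defect [2]. This leaves open whether some other construction can replace it.

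We show that the answer depends on the dimension. For $m=2$ and uniform errors of size $\varepsilon$, the exact modulus of continuity has order $\varepsilon\log(1/\varepsilon)$. For $m\ge3$, continuity fails. In particular, the first estimate in [1, Proposition 5.8] does not hold for $m\ge2$, and the conclusion of [1, Example 10] does not hold for $m\ge3$. For $m=2$, with ordered references and constraints imposed on the whole plane, we recover the latter conclusion.

The closest work falls into three groups.

(i) Quantitative stability has been established for programs with dominance constraints [3], and for moment ambiguity sets under Slater-type conditions [4, 5]. Our references may touch on an arbitrary set. References with common marginals, such as copulas, have no uniform gap between them. The hypo-distance is used for estimation of distribution functions in [6].

(ii) Sets bounded by two bivariate functions are studied as p-boxes and imprecise copulas [7, 8]. Omladič and Stopar [8] characterize when a copula exists between two quasi-copulas, and our duality step is a matrix form of their criterion. In our setting existence is automatic, and the issue is the distance to the set.

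(iii) Hoffman's theorem [9] gives a Lipschitz error bound on each fixed grid. We show that the best constant has logarithmic order in the number of grid columns. The proof uses the rectangle exchanges of Tchen [10] and the "smaller half" principle from the analysis of algorithms [11]. The lower bound uses a digit-reversal arrangement of van der Corput type.

Section 2 states the main results. Section 3 develops the combinatorial tools, and section 4 applies them in the plane. Section 5 treats higher dimensions and minsup problems. The appendix contains the construction behind the lower bound.

## 2. Problem formulation and main results

### 2.1. Ambiguity sets and examples

Let $\text{cd-fcns}(\mathbb R^m)$ be the set of distribution functions on $\mathbb R^m$. For $A\le B$ in this set, put
$$S(A,B):=\{F\in\text{cd-fcns}(\mathbb R^m): A\le F\le B\}.$$
We write $\|\cdot\|$ for the supremum norm and $d^h$ for the hypo-distance of [1]. The latter metrizes weak convergence on $\text{cd-fcns}(\mathbb R^m)$, and $S(A,B)$ is compact under it [1, Theorem 3.2 and Example 5].

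A *copula* is a distribution function whose marginals are uniform on $[0,1]$. Copulas are 1-Lipschitz in each variable, so [1, Theorem 3.5] with $\rho=\sqrt m$ gives
$$d^h(F,G)\le\|F-G\|\ \text{ always},\qquad \|F-G\|\le(m+1)e^{\sqrt m}\,d^h(F,G)\ \text{ for copulas}.\tag{1}$$

**Example 1: One parameter.** If $m=1$ and $A-\varepsilon\le F\le B+\varepsilon$, then $\max\{A,\min\{F,B\}\}$ belongs to $S(A,B)$ and is uniformly within $\varepsilon$ of $F$.

**Example 2: Merging atoms.** For $m=2$, weak convergence of the references is not enough. Given $\eta\ge0$, let $A_\eta$ be uniform on $\{(0,1),(2,0),(1,1+\eta)\}$ and $B_\eta$ uniform on $\{(0,0),(2,1),(1,1+\eta)\}$. Then $B_\eta-A_\eta=\frac13\mathbf 1_{[0,2)\times[0,1)}$.

If $\eta>0$, every member of $S(A_\eta,B_\eta)$ has first marginal uniform on $\{0,1,2\}$ and an atom of mass $1/3$ at $(1,1+\eta)$. It therefore has no mass in $(0,2)\times(-1,1)$. The uniform distribution on $\{(0,1),(1,0),(2,1)\}$ belongs to $S(A_0,B_0)$ and has mass $1/3$ there. Thus it is not a weak limit of members of these sets as $\eta\downarrow0$.

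### 2.2. Stability by dimension

Define
$$\omega(\varepsilon):=226\,\varepsilon\log_2(64/\varepsilon),\qquad 0<\varepsilon\le1.$$
We make no attempt to optimize constants.

**Theorem 2.1 (error bound in the plane).** *Suppose that $A,B,F\in\text{cd-fcns}(\mathbb R^2)$, $A\le B$, and $A-\varepsilon\le F\le B+\varepsilon$ with $\varepsilon\in(0,1]$. Then some $G\in S(A,B)$ satisfies $\|F-G\|\le\omega(\varepsilon)$.*

*Consequently, if $A'\le B'$ are distribution functions with $\|A-A'\|,\|B-B'\|\le\varepsilon$, then the Pompeiu–Hausdorff distance between $S(A,B)$ and $S(A',B')$ is at most $\omega(\varepsilon)$, under either $\|\cdot\|$ or $d^h$.*

**Theorem 2.2 (sharpness).** *There is $c>0$ with the following property. For every sufficiently small $\varepsilon>0$, there exist bivariate copulas $A\le B$ and $A'\le B'$, with $\|A-A'\|,\|B-B'\|\le\varepsilon$, and $F\in S(A',B')$ such that*
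$$d^h(F,G)\ge c\,\varepsilon\log(1/\varepsilon)\qquad\forall\,G\in S(A,B).$$

**Theorem 2.3 (discontinuity in higher dimensions).** *For every $m\ge3$, there exist copulas $A^\nu\le B^\nu$ converging uniformly to copulas $A\le B$, and $F\in S(A,B)$, such that*
$$\|F-G\|\ge1/24\qquad\forall\,\nu\in\mathbb N,\ G\in S(A^\nu,B^\nu).$$
*One can take $A$ to be the independence copula and $B$ to have a piecewise constant density.*

By (1), for copula references one may measure both the errors and the sets by $d^h$. The worst-case modulus then has order $\varepsilon\log(1/\varepsilon)$ for $m=2$ and stays bounded away from zero for each $m\ge3$.

## 3. Foundations for supermodular matrices

### 3.1. Schedules and zones

Consider matrices with rows $t=1,\dots,T$ and *columns* $j=0,\dots,n$. The half-integers $\frac12,\dots,n-\frac12$ are *cells*, while $-\frac12$ and $n+\frac12$ are *outer cells*. For a cell $c$, put
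$$\partial M(t,c):=M(t,c+\tfrac12)-M(t,c-\tfrac12),\qquad \Delta M(t,c):=\partial M(t+1,c)-\partial M(t,c).$$
The matrix $M$ is *supermodular* if $\Delta M\ge0$.

A *schedule* is a sequence of pairs of columns $(x_t,y_t)$, $t=1,\dots,T$, whose profiles
$$f_t(c):=\sum_{s\le t}\big(\mathbf 1\{y_s<c\}-\mathbf 1\{x_s<c\}\big)$$
are nonnegative and satisfy $f_T=0$. We set $f_0=0$. Step $t$ adds one on the cells between $x_t$ and $y_t$ if $y_t<x_t$, and removes one if $x_t<y_t$. Summation by parts gives
$$\sum_t\big[M(t,y_t)-M(t,x_t)\big]=\sum_{t<T}\sum_c f_t(c)\,\Delta M(t,c).\tag{2}$$

**Definition 3.1 (blocked sets and admissible matrices).** A set $O\subset\{1,\dots,T\}$ is *blocked* if the following hold for all $s<t$ in $O$:

(i) if $y_s<y_t$, then some $f_r$ with $s\le r<t$ vanishes at a cell of $(y_s,y_t)$;

(ii) if $x_t<x_s$, then some $f_r$ with $s\le r<t$ vanishes at a cell of $(x_t,x_s)$.

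We denote the complement of $O$ by $P$. A matrix $\phi$ is *admissible* if $\Delta\phi(t,c)\ge0$ whenever $f_t(c)>0$, and $\phi(t,x_t)\ge0\ge\phi(t,y_t)$ for all $t\in O$.

By (2), every admissible matrix satisfies
$$\sum_{t\in O}\big[\phi(t,x_t)-\phi(t,y_t)\big]\le2\|\phi\|\,|P|.\tag{3}$$

Fix a blocked set $O$. A time $t\in O$ with $x_t<y_t$ is a *zone*, with interval $I_t:=(x_t,y_t)$. Let $s_t$ be the last time before $t$ at which the profile vanishes somewhere in $I_t$. Let $z_t$ be the rightmost zero of $f_{s_t}$ in $I_t$. The zone is *alive* at $\tau$ if $s_t<\tau\le t$.

For such $\tau$, mark the outer cells and all zeros of the profiles $f_r$, $\tau\le r<t$. Let $\lambda_t(\tau)$ and $\rho_t(\tau)$ be the nearest marked cells to the left and right of $z_t$, and put
$$J_t(\tau):=(\lambda_t(\tau),\rho_t(\tau))\supset[x_t,y_t].$$
These intervals increase with $\tau$, and $J_t(t)$ contains every column. Moreover:
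$$\text{an endpoint of }J_t(\tau)\text{ can change from }\tau\text{ to }\tau+1\text{ only if it is a zero of }f_\tau.\tag{4}$$

Define matrices $U_t,V_t$ by
$$U_t(\tau,j):=\mathbf 1\{\lambda_t(\tau)<j<z_t\},\qquad V_t(\tau,j):=-\mathbf 1\{z_t<j<\rho_t(\tau)\}$$
when $t$ is alive at $\tau$, and by zero otherwise.

**Lemma 3.2 (properties of zones).**

(i) *The matrices $U_t$ and $V_t$ are admissible.*

(ii) *If zones $a<b$ are alive at a common time, then either $I_b\subset I_a$, or the two intervals are separated by a zero of some $f_r$ with $a\le r<b$.*

*Proof.* Let $\delta_c$ be the indicator of a cell, interpreted as zero for outer cells. While $t$ is alive,
$$\partial U_t(\tau,\cdot)=\delta_{\lambda_t(\tau)}-\delta_{z_t}.$$
Thus $\Delta U_t(\tau,c)$ can be negative only when $(\tau,c)=(s_t,z_t)$ or when the endpoint $\lambda_t$ leaves $c$. In both cases $f_\tau(c)=0$.

Suppose that $\tau\in O$ and $U_t(\tau,y_\tau)>0$. Then $\lambda_t(\tau)<y_\tau<z_t<y_t$, so $\tau<t$. Definition 3.1(i) puts a marked cell inside $J_t(\tau)$, which is impossible. Hence $U_t$ is admissible. The argument for $V_t$ is the same, using Definition 3.1(ii).

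For (ii), the profiles $f_r$, $a\le r<b$, are positive on $I_b$. If $x_b<x_a$, Definition 3.1(ii) supplies a zero in $(x_b,x_a)$, which must lie in $(y_b,x_a)$. If $y_b>y_a$, Definition 3.1(i) likewise supplies one in $(y_a,x_b)$. $\square$

### 3.2. Size of blocked sets

The next estimate is the main step of the paper.

**Proposition 3.3 (counting bound).** *If $n<2^L$ and $O$ is blocked, then*
$$|\{t\in O:x_t\ne y_t\}|\le56L\,|P|.$$

The idea is to add one of $U_t,V_t$ for each zone, choosing in each row the one with shorter support. For separated zones, overlapping supports then halve in length. Nested zones require two modifications.

*Proof.* Adding columns, assume that $n=2^L-1$. For a cell $c$, let $h(c)$ be the largest power of two dividing $c+\frac12$. The *center* $c_t$ of a zone is the unique cell of $I_t$ maximizing $h$. Put $h_t:=h(c_t)$ and
$$Q_t:=(c_t-h_t,c_t+h_t)\supset[x_t,y_t].$$

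Let $E$ be the set of zones with $z_t\ge c_t$. Blocked sets are preserved by the reflection $(x_t,y_t)\mapsto(n-y_t,n-x_t)$, and by reversing time while exchanging $x$ and $y$. The reflection carries the zones with $z_t<c_t$ into the class just defined. Time reversal turns steps with $y_t<x_t$ into zones. It therefore suffices to prove $|E|\le14L|P|$.

By (3), this follows if we construct an admissible $\phi$ with
$$\|\phi\|\le7L,\qquad \phi(t,x_t)-\phi(t,y_t)\ge1\quad\forall\,t\in E.\tag{5}$$

**Step 1: Construction.** Process $E$ in decreasing order of time. *Discard* $a$ if a previously kept zone $b>a$ is alive at $a$ and satisfies
$$I_b\subset I_a,\qquad[x_a,y_a]\subset J_b(a).\tag{6}$$
Otherwise *keep* $a$.

Suppose that kept zones $a<b$ have the same center and are both alive at $\tau$. We then call $a$ a *predecessor* of $b$ at $\tau$. Lemma 3.2(ii) gives $I_b\subset I_a$, and hence $s_b\le s_a$. We also have
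$$z_b\le z_a.\tag{7}$$
If $s_a=s_b$, this follows from the choice of rightmost zeros. If $s_a>s_b$, then $z_a\notin I_b$, while $z_a\ge c_a\in I_b$.

For a kept zone $b$ alive at $\tau$, let $r_b(\tau)$ be the minimum of $\rho_b(\tau)$ and the cells $z_a$ of its predecessors at $\tau$. Define row $\tau$ of $\phi_b$ by the *right option*
$$\phi_b(\tau,j):=-\mathbf 1\{z_b<j<r_b(\tau)\}$$
if $r_b(\tau)\in Q_b$ or $\rho_b(\tau)-z_b\le z_b-\lambda_b(\tau)$. Otherwise use the *left option* $\phi_b(\tau,\cdot):=U_b(\tau,\cdot)$. All other rows are zero. Let $\phi$ be the sum of the $\phi_b$ over the kept zones.

**Step 2: Values at the endpoints.** Since $V_b\le\phi_b\le U_b$, each $\phi_b$ satisfies the sign conditions in Definition 3.1. Thus one summand suffices to establish the second inequality in (5). A kept zone $b$ is handled by $\phi_b$, because it has no predecessor at time $b$.

Let $a$ be discarded on account of $b$. We claim that $b$ has no predecessor at time $a$. Such a predecessor $a'$ would satisfy $a<a'<b$ and $I_b\subset I_{a'}$. Lemma 3.2(ii) would then give $I_{a'}\subset I_a$. Hence
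$$[x_{a'},y_{a'}]\subset J_b(a)\subset J_b(a'),$$
and $a'$ would have been discarded.

Therefore $\phi_b(a,\cdot)$ equals $U_b(a,\cdot)$ or $V_b(a,\cdot)$. By (6), either choice gives $\phi_b(a,x_a)-\phi_b(a,y_a)=1$.

**Step 3: Admissibility.** While $b$ is alive,
$$\partial\phi_b(\tau,\cdot)=\delta_{w_b(\tau)}-\delta_{z_b},$$
where $w_b$ is $r_b$ or $\lambda_b$, according to the option used. Fix $(\tau,c)$ with $f_\tau(c)>0$. We can have $\Delta\phi_b(\tau,c)<0$ only if $s_b<\tau<b$ and $w_b(\tau)=c\ne w_b(\tau+1)$. The value is then $-1$.

If such a zone $b$ gains a new predecessor $a$ at $\tau+1$, then $f_\tau(z_a)=0$ and $z_a>z_b$. Consequently,
$$\rho_b(\tau)\le z_a\in Q_b.\tag{8}$$

Suppose that the left option is used at $\tau$. Then $b$ has no predecessor at $\tau$ and $\rho_b(\tau)\notin Q_b$. By (8), it has none at $\tau+1$. By (4), $\lambda_b$ is unchanged, and $\rho_b$ does not decrease. The left option is therefore used again, and $w_b$ is unchanged.

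Suppose instead that the right option is used, so $c=r_b(\tau)$. By (8), $r_b(\tau+1)\ge c$. If $c=\rho_b(\tau)$, then (4) gives $r_b(\tau+1)=\rho_b(\tau+1)=c$, and the condition for the right option persists. If $c=z_a$ for a predecessor $a>\tau$, then $r_b(\tau+1)=c\in Q_b$. In both cases $w_b$ is unchanged.

The remaining possibility is that $\tau$ itself is a predecessor of $b$, that $z_\tau=c$, and that no other predecessor $a$ has $z_a=c$. Any predecessor $a>\tau$ would satisfy $c\le z_a\le z_\tau=c$ by (7), so there is none. Thus $b$ is the first kept zone after $\tau$ that has this center and is alive at $\tau$.

At most one summand is therefore negative at $(\tau,c)$, and it is offset by $\Delta\phi_\tau(\tau,z_\tau)=1$. This proves admissibility.

**Step 4: Overlap.** Fix $(\tau,j)$ and consider the kept zones with $\phi_b(\tau,j)\ne0$.

First count those with $|j-c_b|<3h_b$. Each of the $L$ possible values of $h_b$ allows at most three centers. For a given center, list the kept zones alive at $\tau$ as $b_1<b_2<\cdots$. For $i\ge2$, the right option is used, with support in $(z_{b_i},z_{b_{i-1}})$. These intervals are disjoint by (7). Each center thus contributes at most two zones, for a total of at most $6L$.

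For each remaining zone, $j\notin Q_b$, and hence $r_b(\tau)=\rho_b(\tau)\notin Q_b$. Its row is supported on a shortest one of the two parts into which $z_b$ divides $J_b(\tau)$. Call this part $H_b$.

Take two of these zones, $a<b$. If $I_b\subset I_a$, then $z_b\in Q_a$ and $|j-z_b|>2h_a$. Both parts of $J_b(\tau)$ are then longer than $2h_a$, so
$$J_b(a)\supset J_b(\tau)\supset Q_a.$$
This would have discarded $a$. Lemma 3.2(ii) therefore shows that $z_a\notin J_b(\tau)$.

The interval $J_b(\tau)$ also avoids the endpoints of $J_a(\tau)$, since they are marked for $b$. It contains $j\in H_a$, so $J_b(\tau)\subset H_a$. Thus $H_b$ is at most half as long as $H_a$. All these lengths lie between $1$ and $2^{L-1}$, so there are at most $L$ remaining zones. This proves (5). $\square$

The logarithm cannot be removed.

**Proposition 3.4 (large blocked sets).** *For every $L\ge3$, there is a schedule with $n,T\le4^L$ and a blocked set $O$, consisting entirely of zones, such that $|O|/|P|\ge(L-2)/6$.*

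The construction is given in the appendix.

## 4. Error bounds in the plane

### 4.1. Upper estimates

**Theorem 4.1 (error bound for matrices).** *Let $A\le B$ and $F$ be supermodular matrices with any number of rows and at most $2^L$ columns, where $L\ge1$. If $A-\varepsilon\le F\le B+\varepsilon$ with $\varepsilon\ge0$, then there is a supermodular $G$ with*
$$A\le G\le B,\qquad\|G-F\|\le113L\varepsilon.$$

*Proof.* Put $\delta=113L\varepsilon$, $\underline M=\max\{A,F-\delta\}$, and $\overline M=\min\{B,F+\delta\}$. Suppose that no supermodular matrix lies between $\underline M$ and $\overline M$. Farkas' lemma gives nonnegative arrays $g,\alpha,\beta$ with
$$\sum_{k,c}g(k,c)\Delta M(k,c)=\langle\beta-\alpha,M\rangle\quad\forall M,\qquad\langle\beta,\overline M\rangle-\langle\alpha,\underline M\rangle<0.\tag{9}$$
The first condition defines a rational polyhedral cone, so we may take the arrays to be integer-valued.

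Testing (9) with the indicator of a row shows that $\alpha$ and $\beta$ have equal row sums. In each row, pair the units of $\alpha$ with those of $\beta$. This gives triples $(k_t,x_t,y_t)$, where $k_t$ is the row, $x_t$ the column of the $\alpha$-unit, and $y_t$ that of the $\beta$-unit. List them by increasing row, placing the pairs with $y_t<x_t$ first within each row.

Testing (9) with $M(k,j)=\mathbf 1\{k\le k_0,\ j<c\}$ shows that the profile after row $k_0$ is $g(k_0,\cdot)\ge0$, and that it is zero after the last row. Within a row, the profile first increases and then decreases. Thus $(x_t,y_t)$ is a schedule.

Let $O$ consist of the times for which $\overline M(k_t,y_t)=B(k_t,y_t)$ and $\underline M(k_t,x_t)=A(k_t,x_t)$. The negative quantity in (9) equals
$$\Gamma:=\sum_{t\in O}\big[B(k_t,y_t)-A(k_t,x_t)\big]+\sum_{t\in P}\big[\overline M(k_t,y_t)-\underline M(k_t,x_t)\big].$$

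Keep the set $O$ fixed. If $s<t$ violate Definition 3.1(i), exchange $y_s$ and $y_t$. This subtracts one from $f_r$ on $(y_s,y_t)$ for $s\le r<t$, so the result is still a schedule. It does not increase $\Gamma$, because $B$ is supermodular. If they violate Definition 3.1(ii), exchange $x_s$ and $x_t$ and use the supermodularity of $A$. Each exchange decreases the nonnegative integer $\sum_{t,c}f_t(c)$. Eventually $O$ is blocked, and still $\Gamma<0$.

Write $\gamma_t=F(k_t,y_t)-F(k_t,x_t)$. By (2), $\sum_t\gamma_t\ge0$. The term of $\Gamma$ indexed by $t$ is at least

- $\gamma_t+\delta-\varepsilon$ if $t\in P$;
- $\gamma_t-2\varepsilon$ if $t\in O$ and $x_t\ne y_t$;
- $0=\gamma_t$ if $t\in O$ and $x_t=y_t$, since $A\le B$.

Proposition 3.3 now gives $\Gamma\ge(\delta-\varepsilon-112L\varepsilon)|P|\ge0$, a contradiction. $\square$

*Proof of Theorem 2.1.* We first halve the violation. On each axis, take the quantiles of the marginals of $A$, $B$, and $F$ at the multiples of $\varepsilon/4$ in $(0,1)$. This gives at most $12/\varepsilon$ points. Every complementary open interval has mass at most $\varepsilon/4$ under each of the three marginals. Adjoin $\pm\infty$ and apply Theorem 4.1 to the values of $A,B,F$ on the resulting grid, with $L\le1+\log_2(14/\varepsilon)$.

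The resulting matrix vanishes when either coordinate is $-\infty$ and equals one at $(\infty,\infty)$. Its second differences are therefore probability masses. Place each mass at the upper right corner of its grid rectangle, replacing $+\infty$ by a number beyond the last finite grid point. Call the resulting distribution function $F^1$.

For every $\xi\in\mathbb R^2$, the value $F^1(\xi)$ is the matrix entry at a grid point where each of $A,B,F$ differs from its value at $\xi$ by at most $\varepsilon/2$. Hence
$$A-\tfrac\varepsilon2\le F^1\le B+\tfrac\varepsilon2,\qquad\|F^1-F\|\le\tfrac\varepsilon2+113L\varepsilon\le113\,\varepsilon\big(\log_2(1/\varepsilon)+5\big).$$

Repeat with $F^1$ and $\varepsilon/2$, and so on. The iterates converge uniformly to a distribution function $G\in S(A,B)$, and
$$\|G-F\|\le113\,\varepsilon\sum_{k\ge0}2^{-k}\big(\log_2(1/\varepsilon)+k+5\big)=\omega(\varepsilon).$$
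The second assertion follows by applying the first in both directions and using (1). $\square$

### 4.2. Lower estimates

*Proof of Theorem 2.2.* Let $L$ be the largest integer with $336\cdot2^{10L}\varepsilon\le1$. For small $\varepsilon$ we have $L\ge3$. Take the schedule of Proposition 3.4, and define
$$U:=\sum_{t\in O}U_t,\qquad V(\tau,j):=\sum_{t\in O}V_t(\tau,j)-\mathbf 1\{\tau\in P\}.$$
By Lemma 3.2, $\Delta U,\Delta V\ge0$ wherever $f>0$, and $U(t,y_t)=V(t,x_t)=0$ for $t\in O$. Also $0\le U\le T$ and $-T\le V\le0$. Since $U_t(t,\cdot)-V_t(t,\cdot)=1$, we have $U-V\ge1$.

Let $M$ vanish in its first row and column and satisfy $\Delta M(t,c)=4T\,\mathbf 1\{f_t(c)=0\}$. The matrices $M$ and
$$M+2V\ \le\ M+2V+1\ \le\ M+2U-1\ \le\ M+2U\tag{10}$$
are supermodular and have norm at most $7T^2n$. The matrix $M$ lies between the first and last matrices in (10).

To turn these into copulas, divide the unit square into nine equal squares. Let $C_0$ have density $0$ on the central square, $3/4$ on the corner squares, and $3/2$ on the others. This is a copula. Identify the matrix positions with a uniform grid on the closed central square, and continue that grid to the unit square. For a matrix $H$, let $\widehat H$ be its extension by zero to the larger grid, interpolated bilinearly.

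Every grid rectangle outside the central square has $C_0$-mass at least $1/(12nT)$. Our choice of $L$ gives
$$4\varepsilon\cdot7T^2n\le1/(12nT).$$
Thus $C_0+\varepsilon\widehat H$ is a copula for each of the five matrices. Denote the copulas obtained from (10) by $A',A,B,B'$, in that order, and the one obtained from $M$ by $F$. Then $F\in S(A',B')$ and $\|A-A'\|=\|B-B'\|=\varepsilon$.

Given $G\in S(A,B)$, let $\phi$ be the restriction of $(G-F)/\varepsilon$ to the central grid. Since $F$ has no mass on rectangles where $f>0$, we have $\Delta\phi\ge0$ there. For $t\in O$, the bounds on $G$ give $\phi(t,x_t)\ge1$ and $\phi(t,y_t)\le-1$. By (3),
$$\|G-F\|\ge\varepsilon\,|O|/|P|\ge\varepsilon(L-2)/6.$$
Since $G$ is a copula and $L$ has order $\log(1/\varepsilon)$, (1) completes the proof. $\square$

The matrices (10) also show that the logarithmic order in Theorem 4.1 is optimal.

## 5. Higher dimensions and minsup problems

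### 5.1. Loss of continuity

In three dimensions, the references can fix a bivariate marginal, and this restricts the support of every horizontal slice. We choose a support on which each slice has only one degree of freedom.

*Proof of Theorem 2.3.* It suffices to treat $m=3$. For larger $m$, multiply all copulas by $u_4\cdots u_m$ and evaluate at $u_4=\cdots=u_m=1$.

Let $k=2\nu$ and $N=k^2$. Define a permutation of $\{0,\dots,N-1\}$ by $\sigma(ak+b)=bk+a$ for $0\le a,b<k$. In the $2N\times2N$ subdivision of the unit square, select the squares
$$(i,\sigma(i)),\quad(i,N+\sigma(i)),\quad(N+i,N+\sigma(i)),\quad(N+i^+,\sigma(i)),\qquad0\le i<N,$$
where $i^+=i+1$ modulo $N$. Every column has one selected square in each of its lower and upper halves. Every row has one in each of its left and right halves. Moving alternately along columns and rows traverses all $4N$ selected squares in a single cycle.

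Let $\mu^\nu$ be uniform on their union. It has uniform marginals. It converges weakly to Lebesgue measure, because the points $(i,\sigma(i))$ occupy each $k\times k$ block exactly once.

Let $s=1$ on $[0,\frac12]$ and $s=-1$ on $(\frac12,1]$, and put $\Lambda(u)=\min\{u,1-u\}$. Let $A^\nu$ be the distribution function of the product of $\mu^\nu$ and Lebesgue measure on $[0,1]$. Let $B^\nu$ have density $1+s(u_1)s(u_2)s(u_3)$ relative to this product. Then
$$B^\nu(u)-A^\nu(u)=\Lambda(u_3)\int_{[0,u_1]\times[0,u_2]}s(v_1)s(v_2)\,d\mu^\nu(v).$$

The two selected squares in each row or column have opposite signs. The integral therefore vanishes if $u_1=1$ or $u_2=1$. It is nonnegative for $u_1\le\frac12$, because the lower square in each such column has positive sign. For $u_1>\frac12$, it is the negative of the integral over $(u_1,1]\times[0,u_2]$, where the lower squares have negative sign.

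Thus $A^\nu\le B^\nu$ are copulas with the same bivariate marginals. They converge weakly, and hence uniformly, to
$$A(u)=u_1u_2u_3,\qquad B(u)=A(u)+\Lambda(u_1)\Lambda(u_2)\Lambda(u_3).$$

Any $G\in S(A^\nu,B^\nu)$ has the same bivariate marginals as $A^\nu$. Project its mass in $\{u_3\le\frac12\}$ onto the first two coordinates. The projection is carried by the selected squares and gives mass $1/(4N)$ to every row and column. Squares two steps apart on the cycle consequently have equal mass. In particular, all selected squares in the lower left quadrant have equal mass. Hence
$$\ell(G):=2G(\tfrac14,\tfrac12,\tfrac12)-G(\tfrac12,\tfrac12,\tfrac12)=0.\tag{11}$$

Now put $\theta(u)=\max\{0,\min\{u,\frac12-u\}\}$ and
$$F(u)=A(u)+\theta(u_1)\Lambda(u_2)\Lambda(u_3).$$
Since $|\theta'|\le1$ and $0\le\theta\le\Lambda$, we have $F\in S(A,B)$. But $\ell(F)=1/8$, so (11) gives $3\|F-G\|\ge1/8$. $\square$

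### 5.2. Lop-convergence and solution estimates

Let $C\subset\mathbb R^n$ be nonempty and closed. Consider
$$\min_{x\in C}\sup_{F\in D(x)}\varphi(x,F)\qquad\text{and}\qquad\min_{x\in C}\sup_{F\in D^\nu(x)}\varphi^\nu(x,F),$$
where $D(x)=S(A_x,B_x)$ and $D^\nu(x)=S(A^\nu_x,B^\nu_x)$, with ordered references. We use lop-convergence and ancillary tightness as in [1, Definition 4.1].

**Corollary 5.1 (approximation in the plane).** *Let $m=2$.*

(i) *Suppose that $A_x$ and $B_x$ are continuous on $\mathbb R^2$ for each $x\in C$. Suppose that $A^\nu_{x^\nu}\to A_x$ and $B^\nu_{x^\nu}\to B_x$ in $d^h$ whenever $x^\nu\to x$ in $C$. If $\varphi^\nu$ converges continuously to $\varphi$, then it lop-converges ancillary-tightly to $\varphi$.*

(ii) *Suppose that $\varphi$ and $\varphi^\nu$ are restrictions of one cost $\varphi_0$ satisfying $|\varphi_0(x,F)-\varphi_0(x,G)|\le\kappa\|F-G\|$. If $\|A^\nu_x-A_x\|,\|B^\nu_x-B_x\|\le\varepsilon\le1$ for all $x\in C$, with $\varepsilon>0$, then the two minsup-values, when finite, differ by at most $\kappa\,\omega(\varepsilon)$.*

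*Proof.* In (i), weak convergence to a continuous distribution function is uniform [12, Lemma 2.11]. Theorem 2.1 therefore gives $D^\nu(x^\nu)\to D(x)$ in Pompeiu–Hausdorff distance. For closed $C$, continuous convergence of the ambiguity sets and the costs implies lop-convergence [1, Proposition 4.2]. The union of $D(x)$ and the compact sets $D^\nu(x^\nu)$ is compact, which gives ancillary tightness.

In (ii), Theorem 2.1 bounds the difference between the inner suprema by $\kappa\,\omega(\varepsilon)$ at every $x$. Taking infima proves the claim. $\square$

The order in (ii) is attained by the cost $\varphi_0(x,G)=-d^h(G,F)$, with $F$ and the references from Theorem 2.2.

For $m\ge3$, Theorem 2.3 rules out (i), since lop-convergence requires every member of $D(x)$ to be a limit of members of $D^\nu(x)$. Worst-case expectations can also fail to converge. The functional $\ell$ in (11) is the expectation of a bounded step function. Its supremum is zero over every approximating set and at least $1/8$ over the limiting set.

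## Appendix. Proof of Proposition 3.4

For $p\in\{0,1\}^L$, put $v(p)=\sum_kp_k2^k$, and let $e_k$ be the $k$th unit vector.

**Cells.** Label the cells by pairs $(p,i)$, where $p_i=1$ or $i=\infty$. Order them from left to right, first by $v(p)$ and then by $i$. Thus $n=L2^{L-1}+2^L$.

For each zero digit $k$ of $q$, call $(q+e_k,k)$ a *corner* of $q$. Every cell with finite second entry is a corner of exactly one word. If $q$ has a zero digit, let $W_q$ be the interval of cells from $(q,\infty)$ through the last corner of $q$. Deleting the corners of $q$ splits $W_q$ into nonempty intervals. Denote the one immediately before $(q+e_k,k)$ by $I(q,k)$.

**Steps.** Label the steps by words in $\{0,1,2\}^L$, ordered lexicographically with digit 1 most significant.

- At a binary word $q$, first remove the interval of cells $(q,i)$ with $i<\infty$, and then add $W_q$. These are two steps; omit either one if its interval does not exist.
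- At $q+2e_k$, where $q$ is binary and $q_k=0$, remove $I(q,k)$.

Each cell of $W_q$ is added at $q$ and removed later, at $q+e_k$ if it is the corresponding corner and at $q+2e_k$ if it belongs to $I(q,k)$. We therefore have a schedule.

Let $O$ consist of the steps $q+2e_k$ for which $k$ is not the first zero digit of $q$. Then
$$|O|=L2^{L-1}-(2^L-1),\qquad|P|=3(2^L-1).$$
These counts give the asserted ratio and the bounds on $n,T$. It remains to show that $O$ is blocked.

Say that $W_p$ *covers* a cell from its addition until the corresponding removal. Suppose that it covers $\gamma=(p',i)$ at some time, and let $l$ be the smallest zero digit of $p$ with $\gamma\le(p+e_l,l)$. Then:

(*) The word $p'$ agrees with $p$ in the digits above $l$. The label of the time agrees with $p$ in the digits below $l$.

Indeed, $v(p)\le v(p')\le v(p+e_l)$, and the label lies between $p$ and $p+2e_l$.

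Fix $t\in O$ with label $q+2e_k$, and let $j$ be the last zero digit of $q$ before $k$.

**Claim 1.** *The cell $\gamma=(q+e_k,k)$ immediately to the right of $y_t$ is a zero of $f_{t-1}$ and $f_t$.*

Step $t$ does not involve $\gamma$. Suppose that $W_p$ covers it at time $t$. Since digit $k$ of the label is 2, (*) gives $l\le k$. It then shows that $p$ and $q+e_k$ agree except possibly in digit $l$. They cannot be equal, because $W_p$ starts at $(p,\infty)$. Hence $p+e_l=q+e_k$.

Now $\gamma\le(p+e_l,l)$ gives $k\le l$, so $p=q$. But this corner of $W_q$ was removed at $q+e_k$, before $t$. This is a contradiction.

**Claim 2.** *The cell immediately to the right of $x_t$ is a zero of the profile just before $W_q$ is added.*

This cell is $\gamma=(q+e_j,i)$ for some $i>j$. Suppose that $W_p$ covers it at that time. Then $p$ precedes $q$ lexicographically, agrees with $q$ below digit $l$, and agrees with $q+e_j$ above digit $l$. If $q_l=0$, then $p\ge q$ in every digit, which is impossible. Thus $q_l=1$ and $l\ne j$.

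If $l>j$, then $p+e_l=q$. If $l<j$, then $p+e_l=q+e_j$. Either case contradicts $\gamma\le(p+e_l,l)$.

**Verification of Definition 3.1.** Claim 1, applied to the earlier of the two times, gives condition (i).

For condition (ii), let $s<t$ belong to $O$, with $x_t<x_s$. If $s$ precedes the addition of $W_q$, Claim 2 supplies the required zero. Otherwise the label $p+2e_l$ of $s$ lies between $q$ and $q+2e_k$. It follows that $l\ge k$ and that $p$ agrees with $q$ below digit $k$.

Let $i$ be the last zero digit of $p$ before $l$. Then $i=j$ or $i\ge k$. The columns $x_s$ and $x_t$ are the right ends of the cells $(p+e_i,i)$ and $(q+e_j,j)$, respectively.

- If $i=j$, then $v(p+e_j)>v(q+e_j)$, and the two words agree below digit $k$. Hence $v(p+e_j)\ge v(q+e_j)+2^k>v(q+e_k)$.
- If $i\ge k$, then $p+e_i$ agrees with $q$ below digit $k$, and $v(p+e_i)\ge v(q+e_j)>v(q)$. Hence $v(p+e_i)\ge v(q+e_k)$.

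In both cases, $(p+e_i,i)\ge(q+e_k,k)$. The cell $(q+e_k,k)$ therefore lies in $(x_t,x_s)$, and it is a zero of $f_{t-1}$ by Claim 1. $\square$
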